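# A Short Proof of a Stability and Existence Theorem for Weak Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keraoui, Saissi and Aboussoror proved that a weak (pessimistic) bilevel problem $(S)$ with sequentially compact strategy sets is solvable, and that subsequential limits of solutions of regularized perturbed problems solve it. They assume semicontinuity conditions on the perturbed objectives, continuous convergence of those of the leader, and variational convergence of those of the follower both to the follower's objective and to the negative of the leader's. We give a short, self-contained proof of this theorem, based on the fact that every limit of approximate reactions of the follower realizes the leader's pessimistic value. The proof also shows that their upper semicontinuity assumption can be deleted.

**Keywords.** Pessimistic bilevel optimization; Sequential compactness; Stability; Strict approximate solutions.

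**2020 Mathematics Subject Classification.** 90C26, 91A65, 49J45.

## 1. Introduction

Let $X$ and $Y$ be nonempty subsets of Hausdorff spaces $U$ and $V$, and let $F,f:X\times Y\to\mathbb R$. The weak bilevel optimization problem with these data is

$$(S):\qquad \min_{x\in X} w(x),\qquad w(x)=\sup_{y\in\mathscr M(x)}F(x,y),$$

where $\mathscr M(x)$ is the set of minimizers of $f(x,\cdot)$ over $Y$. In the language of games, a leader commits to $x$, a follower replies with some $y\in\mathscr M(x)$, and the leader guards against the worst such reply.

Problem $(S)$ may have no solution even for continuous data on compact sets, because $w$ need not be lower semicontinuous. Existence theorems therefore use extra structure, such as convexity [1, 2], weak analyticity [12], or a link with MinSup problems [3]. Another line of work regularizes the lower level. Loridan and Morgan studied perturbation schemes in [10] and strict $\varepsilon$-solutions in [11]; see [6, 9] for later developments. Recently, Parra and Salas [13] proved convergence of a relaxation scheme for continuous finite-dimensional data on compact sets, taking lower semicontinuity of $w$ as a hypothesis.

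Keraoui, Saissi and Aboussoror [8] combine strict $\varepsilon$-solutions with perturbations $F_n,f_n$ of the objectives. They obtain solutions of $(S)$ as limits of solutions of problems $(S_n)$, under sequential compactness and the assumptions recalled in Sections 3 and 4. Their proof, the only one we know of, uses a quoted theorem on variational convergence and seven intermediate results. It establishes stability of value functions and multifunctions at the lower level, then variational convergence of the leader's inner problems, and finally argues by contradiction with exact inner maximizers.

We prove their main result [8, Theorem 4.1] in full from one proposition and one lemma, and we quote no theorem. Two observations shorten the argument.

1. If $x_n\to x$ and $y$ is the limit of *any* approximate reactions $y_n$ to $x_n$, then $w(x)=F(x,y)$. So the leader's inner problems need not be solved, nor their convergence studied.
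2. The sequential closure in the definition of $(S_n)$ does not affect its objective. So no continuity theory for multifunctions is needed.

As a by-product, assumption (4.2) of [8], the upper semicontinuity of $F_n(x,\cdot)$, is superfluous.

Several ingredients are not new. The inequality in the proof of Lemma 3.1 is the classical reason why variational limits preserve minimizers [4, 14], and the two optimality properties it yields appear separately in [8, Propositions 3.2 and 3.3]. Proposition 3.1 is [8, Theorem 3.1]. We prove it by the usual argument for marginal functions [5], with the use of a strict inequality that goes back to [11]. Our contribution is to see that the two observations make the rest of the apparatus unnecessary.

Section 2 fixes notation. Section 3 treats the problems $(S_n)$ and limits of approximate reactions. Section 4 proves the theorem, and Section 5 concludes.

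## 2. Preliminaries

The sets $X$ and $Y$ carry the induced topologies. A set is *sequentially compact* if each of its sequences has a subsequence converging to one of its points. Since $U$ and $V$ are Hausdorff, such a set contains the limits of all its convergent sequences.

We write $\overline A^{seq}$ for the set of limits of convergent sequences in $A$. For sets $A_n$, a point $x$ belongs to $\limsup_n A_n$ if there are an infinite set $\mathscr N\subset\mathbb N$ and points $x_n\in A_n$, $n\in\mathscr N$, with $x_n\to x$ along $\mathscr N$.

**Remark 2.1.** Let $h:Y\to\mathbb R$ be sequentially lower semicontinuous.

i) If $Y$ is sequentially compact, then $h$ attains its infimum, namely at the limit of any convergent minimizing sequence.

ii) For $A\subset Y$, the suprema of $h$ over $A$ and over $\overline A^{seq}$ are equal. Indeed, if $y_k\in A$ and $y_k\to y$, then $h(y)\le\liminf_k h(y_k)\le\sup_A h$.

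## 3. The Regularized Perturbed Problems

### 3.1. Formulation and solvability

Fix functions $F_n,f_n:X\times Y\to\mathbb R$ and positive numbers $\varepsilon_n\to0$. Put

$$v_n(x)=\inf_{y\in Y}f_n(x,y),\qquad \mathscr M_n^s(x)=\{y\in Y: f_n(x,y)<v_n(x)+\varepsilon_n\}.$$

The regularized perturbed problem of [8] is

$$(S_n):\qquad \min_{x\in X}w_n(x),\qquad w_n(x)=\sup_{y\in\overline{\mathscr M_n^s(x)}^{seq}}F_n(x,y).$$

The assumptions keep their numbers from [8]. Number (3.6) does not occur in the theorem and is omitted. The first three concern each fixed $n$.

- **(3.1)** If $x_k\to x$ in $X$ and $y\in Y$, there is a sequence $y_k\to y$ in $Y$ with $\limsup_k f_n(x_k,y_k)\le f_n(x,y)$.
- **(3.2)** $f_n$ is sequentially lower semicontinuous on $X\times Y$.
- **(3.3)** $F_n$ is sequentially lower semicontinuous on $X\times Y$.

The next four are required for every convergent sequence $x_n\to x$ in $X$ and every $y\in Y$.

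- **(3.4)** Some sequence $y_n\to y$ in $Y$ satisfies $\limsup_n f_n(x_n,y_n)\le f(x,y)$.
- **(3.5)** Every sequence $y_n\to y$ in $Y$ satisfies $\liminf_n f_n(x_n,y_n)\ge f(x,y)$.
- **(3.7)** Some sequence $(y_n)$ in $Y$ satisfies $\limsup_n f_n(x_n,y_n)\le -F(x,y)$.
- **(3.8)** Every sequence $y_n\to y$ in $Y$ satisfies $\liminf_n f_n(x_n,y_n)\ge -F(x,y)$.

**Remark 3.1.** i) These four assumptions also hold along any infinite set $\mathscr N\subset\mathbb N$. To see this, extend the given convergent sequences to $\mathbb N$ by inserting their limits at the missing indices, apply the assumption, and restrict to $\mathscr N$.

ii) Suppose that $Y$ is sequentially compact and that (3.2) and (3.3) hold. By Remark 2.1, $v_n(x)$ is attained, so $\mathscr M_n^s(x)\neq\emptyset$, and

$$w_n(x)=\sup_{y\in\mathscr M_n^s(x)}F_n(x,y)\in\mathbb R\cup\{+\infty\}. \tag{1}$$

**Proposition 3.1.** *If $X$ and $Y$ are sequentially compact and (3.1)–(3.3) hold, then each problem $(S_n)$ has a solution.*

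*Proof.* Fix $n$. Choose $x_k\in X$ with $w_n(x_k)\to\inf_X w_n$, and let $z_k$ minimize $f_n(x_k,\cdot)$ over $Y$. Passing to a subsequence, we may assume that $x_k\to x$ and $z_k\to z$.

Let $y\in\mathscr M_n^s(x)$, and take $y_k\to y$ as in (3.1). Since $v_n(x_k)=f_n(x_k,z_k)$, assumption (3.2) gives

$$\limsup_k\,[f_n(x_k,y_k)-v_n(x_k)]\le f_n(x,y)-f_n(x,z)\le f_n(x,y)-v_n(x)<\varepsilon_n.$$

Thus $y_k\in\mathscr M_n^s(x_k)$ for large $k$, and by (3.3),

$$F_n(x,y)\le\liminf_k F_n(x_k,y_k)\le\lim_k w_n(x_k)=\inf_X w_n.$$

Taking the supremum over $y$ and using (1), we get $w_n(x)\le\inf_X w_n$. ∎

### 3.2. Limits of approximate reactions

**Lemma 3.1.** *Assume (3.4), (3.5), (3.7) and (3.8). Suppose that $y_n\in\mathscr M_n^s(x_n)$ and $(x_n,y_n)\to(x,y)$ in $X\times Y$ along an infinite set $\mathscr N\subset\mathbb N$. Then $y$ minimizes both $f(x,\cdot)$ and $-F(x,\cdot)$ over $Y$. In particular,*

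$$w(x)=F(x,y).$$

*Proof.* All limits are taken along $\mathscr N$. Let $g$ be either $f$ or $-F$, and let $z\in Y$. By (3.4) or (3.7), respectively, there are $z_n\in Y$ with $\limsup_n f_n(x_n,z_n)\le g(x,z)$. Since $f_n(x_n,y_n)<f_n(x_n,z_n)+\varepsilon_n$, assumption (3.5) or (3.8) yields

$$g(x,y)\le\liminf_n f_n(x_n,y_n)\le\limsup_n f_n(x_n,z_n)\le g(x,z).$$

So $y$ belongs to $\mathscr M(x)$ and maximizes $F(x,\cdot)$ over all of $Y$, hence also over $\mathscr M(x)$. ∎

## 4. Stability and Solvability of Problem $(S)$

The last assumption is the sequential continuous convergence of $F_n$ to $F$.

- **(4.1)** $F_n(x_n,y_n)\to F(x,y)$ whenever $(x_n,y_n)\to(x,y)$ in $X\times Y$.

It passes to subsequences as in Remark 3.1 i). The following statement is [8, Theorem 4.1] with its hypothesis (4.2) deleted. We write $\operatorname{Argmin}$ for the solution set of a problem.

**Theorem 4.1.** *Suppose that $X$ and $Y$ are sequentially compact and that (3.1)–(3.5), (3.7), (3.8) and (4.1) hold. Then*

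i) $\limsup_n\operatorname{Argmin}S_n\neq\emptyset$,

ii) $\limsup_n\operatorname{Argmin}S_n\subset\operatorname{Argmin}S$.

*In particular, $(S)$ has a solution.*

*Proof.* i) By Proposition 3.1, we can choose a solution of each $(S_n)$. These solutions have a subsequence converging in $X$.

ii) Let $x_n\in\operatorname{Argmin}S_n$ converge to $x$ along an infinite set $\mathscr N$, and let $u\in X$. For $n\in\mathscr N$, pick any $y_n\in\mathscr M_n^s(x_n)$. Then $F_n(x_n,y_n)\le w_n(x_n)\le w_n(u)$, so by (1) there is $z_n\in\mathscr M_n^s(u)$ with

$$F_n(x_n,y_n)<F_n(u,z_n)+\varepsilon_n. \tag{2}$$

After shrinking $\mathscr N$, we have $y_n\to y$ and $z_n\to z$ in $Y$. Pass to the limit in (2) by (4.1), and apply Lemma 3.1 to $(x_n,y_n)$ and to $(u,z_n)$. This gives

$$w(x)=F(x,y)\le F(u,z)=w(u).$$

As $u$ is arbitrary, $x$ solves $(S)$. ∎

We also recover [8, Theorem 4.2].

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $U$ be first countable, and let $x_n$ solve $(S_n)$ for each $n$. Then every accumulation point of $(x_n)$ solves $(S)$.*

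*Proof.* By first countability, such a point is the limit of a subsequence, so Theorem 4.1 ii) applies. ∎

The remaining comments are not needed for the proof.

**Remark 4.1.** Assume the hypotheses of Theorem 4.1. Lemma 3.1, applied with $x_n=x$ and a convergent subsequence of points $y_n\in\mathscr M_n^s(x)$, shows that $f(x,\cdot)$ and $-F(x,\cdot)$ have a common minimizer for every $x\in X$. Hence $w(x)=\max_{y\in Y}F(x,y)$, and $(S)$ is the ordinary min-max problem for $F$ on $X\times Y$. This shows how restrictive the hypotheses are, and explains why a short proof exists. As recalled in [8], such a common-solution condition was used by Aboussoror [1] for convex finite-dimensional problems.

**Remark 4.2.** The argument in [8] treats a sequential lower limit of sets as sequentially closed (proof of Proposition 3.1 there), and a sequential closure in $Y$ as sequentially compact (proof of Theorem 4.1 there). Both properties hold when $Y$ is first countable, but neither is automatic in general, since a sequential closure in a sequentially compact Hausdorff space need not be sequentially closed (see [7]). Identity (1) avoids both steps.

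**Example 4.1.** Let $X=\{0\}$, $Y=[0,1]$ and $f=f_n=F=0$. For $n\ge1$, set $F_n(0,0)=0$ and $F_n(0,y)=(1-y)/n$ for $y>0$. All assumptions of Theorem 4.1 hold, but $F_n(0,\cdot)$ is not upper semicontinuous, and the supremum $w_n(0)=1/n$ is not attained. Thus hypothesis (4.2) of [8] does not follow from the others.

## 5. Conclusions

Under sequential compactness and assumptions (3.1)–(3.5), (3.7), (3.8) and (4.1), the theorem of Keraoui, Saissi and Aboussoror follows from three short steps. A minimizing sequence solves each $(S_n)$. Every limit of approximate reactions realizes the pessimistic value. Optimality for $(S_n)$ then passes to the limit through the single inequality (2). The argument requires neither first countability nor upper semicontinuity of the leader's perturbed objectives.
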